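# A CHARACTERIZATION OF MARKOV EQUIVALENCE CLASSES FOR ANCESTRAL AND ANTERIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Andersson, Madigan and Perlman (1997) gave four conditions that characterize the essential graphs of acyclic digraphs (ADG's). Latent variables, selection and symmetric associations lead outside the family of ADG's, to maximal ancestral graphs and, more generally, to anterial graphs. We extend the four-condition characterization to all maximal anterial graphs. The theorem also allows a prior partial ordering of blocks of variables, with a separate restriction on undirected edges in each block. Essential graphs of ADG's, their interventional versions and largest chain graphs are special cases. For maximal ancestral graphs, the four classical protecting configurations must be supplemented by a single family, the discriminating paths, and we prove that no finite list of configurations suffices. The essential graph can be constructed in polynomial time.

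## 1. Introduction

A graphical Markov model seldom determines its graph. Two acyclic digraphs (ADG's) express the same conditional independences exactly when their skeletons and immoralities agree [Verma and Pearl (1990)]. A model is therefore better described by its *essential graph*, which retains only the arrowheads common to all equivalent ADG's. To work directly with essential graphs, one must know which graphs they are. Andersson, Madigan and Perlman [(1997), Theorem 4.1] proved that $G$ is the essential graph of an ADG if and only if it is a chain graph, its chain components are chordal, it has no induced subgraph $a\to b-c$, and each of its arrows lies in one of four small configurations.

Several characterizations of this kind have followed. Volf and Studený (1999) characterized the largest chain graphs of Frydenberg (1990), and Hauser and Bühlmann (2012) characterized interventional essential graphs. Andersson and Perlman (2006) treated chain graphs under an alternative Markov property, and Fang, Zhao, Liu and He (2022) treated ADG's with pairwise background knowledge. None of these results allows latent variables.

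Latent and selection variables lead from ADG's to the maximal ancestral graphs (MAG's) of Richardson and Spirtes (2002), and from chain graphs to the anterial graphs of Sadeghi (2016). Ali and Richardson (2002) introduced the essential graph of a MAG as a *joined graph*, and noted that a full characterization of joined graphs was lacking. Ali, Richardson, Spirtes and Zhang (2005) found orientation rules that construct it from a member of the class, and Zhang (2008) added rules for the invariant tails. Orientation under tiered knowledge was studied by Andrews, Spirtes and Cooper (2020) and, for ADG's, by Bang and Didelez (2023). Recently Meek and Sadeghi (2026) obtained equivalence criteria for a family that includes the maximal anterial graphs, together with a canonical representative defined through separation properties.

These results compare two graphs, or pass from a model to its representative. Our concern is the converse question, answered for ADG's in 1997: which conditions on the edges of a graph make it an essential graph? We prove the following.

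1. Four conditions characterize the essential graphs of maximal anterial graphs (Theorem 4.1). The variables may be divided into partially ordered blocks, and in each block undirected edges may be forbidden, restricted as in an ancestral graph, or left free. The theorem contains the 1997 characterization and its interventional extension, and it covers largest chain graphs.
2. For MAG's, with or without selection, the conditions keep their 1997 form, with one new family of configurations (Corollary 4.1). This characterizes the joined graphs of entire equivalence classes.
3. An infinite family of configurations is unavoidable (Proposition 6.1).

Parts of the picture were known. For MAG's without prior knowledge, the necessity of our conditions is largely contained in the analysis of Ali et al. (2005), and our configurations parallel the arrowhead rules listed by Zhang (2008). For unrestricted anterial graphs, we do not claim the existence of a canonical representative as new. To our knowledge, the sufficiency of the conditions for MAG's, the general theorem and Proposition 6.1 are new.

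Our method builds on the merging of chain components, which Studený (2004) and Roverato (2005) used to identify the essential graph of an ADG with the largest equivalent chain graph without flags. Lemma 3.1 combines that operation with the edge replacements of Tian (2005) and Zhang and Spirtes (2005). The extremal choice of an arrowhead in Section 4 adapts an argument of Andersson, Madigan and Perlman (1997).

Terminology is collected in Appendices A and B, which are best read first. Section 2 defines the essential graph, and Section 3 introduces protected arrowheads. The characterization is proved in Section 4 and turned into an algorithm in Section 5. Section 6 gives examples and shows what cannot be improved. Section 7 comments on model selection.

## 2. Markov equivalence of anterial graphs: the essential graph $D^{*}$

Which arrowheads (briefly, *heads*) are essential depends on which graphs are allowed to compete. We describe the competitors as follows.

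**Definition 2.1.** A *specification* is a triple $(\sqsubseteq,W,R)$. Here $\sqsubseteq$ is a preorder on $V$, whose equivalence classes are called *blocks*, and $R\subseteq W\subseteq V$ are unions of blocks. A graph $G$ *respects* $\sqsubseteq$ if $a\le_G b$ implies $a\sqsubseteq b$. A maximal anterial graph is *admissible* if it respects $\sqsubseteq$, no vertex of $W$ both meets a line and receives a head, and no vertex of $R$ meets a line.

A specification is fixed throughout. If an anterial graph respects $\sqsubseteq$, each of its chain components lies in one block. We call $\sqsubseteq$ *trivial* if $V$ is a single block. There are then three possibilities.

| $W$ | $R$ | Admissible graphs |
|:-:|:-:|:--|
| $V$ | $V$ | MAG's without lines (latent variables) |
| $V$ | $\varnothing$ | all MAG's (latent and selection variables) |
| $\varnothing$ | $\varnothing$ | all maximal anterial graphs |

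**Definition 2.2.** For admissible $D$, let $[D]$ be the set of admissible graphs Markov equivalent to $D$. The *essential graph* of $D$ is

$$D^{*}:=\bigcup\,(D'\mid D'\in[D]).$$

Thus $D^{*}$ has the skeleton of $D$, and its heads are those that occur in every member of $[D]$. These are the *essential* heads of $D$.

For example, let $D$ consist of $x\to a\leftarrow y$ and $a\to w$, and let $\sqsubseteq$ be trivial. If $W=V$, then $D^{*}=D$. If $W=\varnothing$, then $D^{*}$ has the line $a-w$.

## 3. Protected arrowheads

Let $a\ast\!\!\to b$ be a head of an anterial graph $G$. Whenever such a head is under discussion, $\sigma$ and $\tau$ denote the chain components of $a$ and $b$. Since $b\not\le a$, every edge between $\sigma$ and $\tau$ has a head in $\tau$. These edges are either all arrows or all arcs.

**Definition 3.1.** The head $a\ast\!\!\to b$ is *protected* in $G$ if at least one of the following holds.

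- **(P1)** $b\not\sqsubseteq a$.
- **(P2)** $a\in W$, and $c\ast\!\!\to a\to b$ for some $c$ nonadjacent to $b$.
- **(P3)** $a\ast\!\!\to c\to b'$ or $a\to c\ast\!\!\to b'$, for some vertex $c$ and some $b'\in\tau$.
- **(P4)** Some $a'\in\sigma$ and some $x$ nonadjacent to $a'$ are joined by a collider walk whose inner vertices lie in $\operatorname{ant}(a)\cup\tau$.

In (P4), the inner vertex next to $a'$ must lie in $\tau$, because $a'$ sends no head into $\operatorname{ant}(a)$. Both heads of an immorality satisfy (P4).

To *erase* $a\ast\!\!\to b$ is to replace the head in $\tau$ by a tail on every edge between $\sigma$ and $\tau$. Arrows thereby become lines, and arcs become arrows.

**Lemma 3.1.** *Let $G$ be anterial, and suppose that $a\ast\!\!\to b$ satisfies neither (P3) nor (P4). The graph $G'$ obtained by erasing this head is anterial and Markov equivalent to $G$.*

**Proof.** The symbols $\le$, $\operatorname{ant}$ and $S$ refer to $G$. Put

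$$N:=\sigma\cap S(\tau),\qquad B:=\operatorname{ant}(a)\cup\tau,$$

and let $\Delta_0$ be the district of $G_B$ that contains $\tau$. Note that $a\in N$. Because (P4) fails,

$$\text{each vertex of }N\text{ is adjacent to every other vertex of }S(\Delta_0).\tag{3.1}$$

If $c\to b'\in\tau$ and $c\ne a$, then $c$ is adjacent to $a$ by (3.1). That edge has a tail at $c$, because (P3) fails. Hence $B$ is an anterior set.

Let $x\in S(\Delta_0)\setminus\sigma$, say $x\ast\!\!\to v\in\Delta_0$. If $a\le x$, then $v\notin\operatorname{ant}(a)$, so $v\in\tau$. By (3.1) we would have $a\to x\ast\!\!\to v$, an instance of (P3). Therefore

$$x\in S(\Delta_0)\setminus\sigma\quad\Longrightarrow\quad a\not\le x\ \text{ and }\ x\ast\!\!\to a'\text{ for all }a'\in N.\tag{3.2}$$

Also $S(\Delta_0)\cap\sigma=N$, since $\sigma$ sends no head into $\operatorname{ant}(a)$.

*Step 1: $G'$ is anterial.* A set is anterior in $G'$ exactly when it is anterior in $G$ and contains $\tau$ if it contains $\sigma$. As $B$ is anterior,

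$$\operatorname{ant}_{G'}(X)=\begin{cases}\operatorname{ant}(X)\cup\tau,&\sigma\subseteq\operatorname{ant}(X),\\ \operatorname{ant}(X),&\text{otherwise.}\end{cases}\tag{3.3}$$

A head $x\ast\!\!\to u$ of $G'$ with $u\le_{G'}x$ would thus have $u\in\tau$ and $a\le x$. Since it was not erased, $x\notin\sigma$. This contradicts (3.2).

*Step 2: $(G_A)^m=(G'_A)^m$ for every anterior set $A$ of $G'$.* If $A$ is disjoint from $\sigma$, then $G_A=G'_A$. Otherwise $A\supseteq B$. Form an undirected graph $U$ from the skeleton of $G_A$ by making $S(\Gamma')\cap A$ complete for each district $\Gamma'$ of $G_{A\setminus\tau}$. The graphs $G$ and $G'$ have the same marks at all vertices outside $\tau$, so every edge of $U$ belongs to both moral graphs.

A district of $G_A$ or $G'_A$ that does not contain $\tau$ is a district of $G_{A\setminus\tau}$. To see that both moral graphs equal $U$, it therefore suffices to examine the districts $\Delta$ of $G_A$ and $\Delta'$ of $G'_A$ that contain $\tau$. Let $\Gamma$ be the district of $G_{A\setminus\tau}$ that contains $\sigma$. By (3.2),

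$$S(\Delta_0)\setminus\sigma\subseteq S(\Gamma).\tag{3.4}$$

Suppose that $x\in A\setminus\Delta_0$ is joined to $\Delta_0$ by a line or arc of $G$. Then $x\notin B$, and the edge is an arc because $B$ is anterior. By (3.2) and $x\not\le a$, we have $x\leftrightarrow a'$ for all $a'\in N$. Thus $x\in\Gamma$ and $N\subseteq S(\Gamma)$. In particular, $\Delta\ne\Delta_0$ implies $N\subseteq S(\Gamma)$.

A line or arc of $G_A$ that leaves $\Gamma$ ends in $\tau$. Hence none leaves $\Delta_0\cup\Gamma$. This set contains both ends of every altered edge, so it contains both $\Delta$ and $\Delta'$.

It follows that $S(\Delta)\subseteq N\cup S(\Gamma)$. Two nonadjacent vertices of $S(\Delta)$ then both belong to $S(\Gamma)$: if $\Delta=\Delta_0$, neither lies in $N$ by (3.1), and otherwise $N\subseteq S(\Gamma)$. Thus $(G_A)^m=U$.

In $G'$, no vertex of $\sigma$ sends a head into $\Delta_0$. By (3.4), every vertex that sends a head into $\Delta'$ in $G'$ belongs to $S(\Gamma)$. Thus $(G'_A)^m=U$.

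*Step 3: the separations agree.* Given disjoint sets $X,Y,Z$, let $A_0$ and $A$ be the smallest anterior sets of $G$ and $G'$, respectively, that contain their union. If $A_0=A$, Step 2 suffices. Otherwise, by (3.3), $\sigma\subseteq A_0$ and $A$ is the disjoint union of $A_0$ and $\tau$. With $U$ as in Step 2,

$$(G'_A)^m=U,\qquad (G_{A_0})^m=U_{A_0}.$$

Every edge of $G$ between $A_0$ and $\tau$ has a head in $\tau$. Let $y\in A_0$ be adjacent in $U$ to $t\in\tau$. If they are adjacent in $G$, then $y\in S(\Delta)$. If not, both send heads into a district $\Gamma'$ of $G_{A_0}$. The edge from $t$ is then an arc, so $\Gamma'\subseteq\Delta$, and again $y\in S(\Delta)$.

The neighbors of $\tau$ in $A_0$ are therefore pairwise adjacent in $U=(G_A)^m$. Any path of $U$ from $X$ to $Y$ can be shortened to a path of $U_{A_0}$ by omitting its vertices in $\tau$. So $Z$ separates $X$ from $Y$ in $U$ if and only if it does so in $U_{A_0}$. ∎

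In the opposite direction, (P4) prevents the removal of a head. To show this we read a preorder from the separations, in the spirit of the inducing vertices of Meek and Sadeghi (2026). A *frame* for distinct vertices $x,y$ is a set $C\supseteq\{x,y\}$ such that $x\perp y\mid C\setminus\{x,y\}$ and no larger set has this property. Write $b\preceq a$ if every frame, for any pair, that contains $a$ also contains $b$. This is a preorder, and it is the same for all Markov equivalent graphs.

**Lemma 3.2.** *Let $G$ be a maximal anterial graph. Then $b\le_G a$ implies $b\preceq a$. If $a\ast\!\!\to b$ satisfies (P4), then $b\not\preceq a$. In particular, equivalent maximal anterial graphs have the same immoralities.*

**Proof.** Let $C$ be a frame for $x,y$. These vertices are nonadjacent in $(G_{\operatorname{ant}(C)})^m$, so $\operatorname{ant}(C)\setminus\{x,y\}$ separates them. Hence $C=\operatorname{ant}(C)$, which proves the first assertion.

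Now take $x,a'$ as in (P4). Since $G$ is maximal, they have a frame $C$, and $C\supseteq\operatorname{ant}(a)$. If $b\in C$, then $\tau\subseteq C$, and the collider walk makes $x,a'$ adjacent in $(G_C)^m$. This is impossible, so $b\not\preceq a$. By the first assertion, the head occurs in every equivalent maximal anterial graph. ∎

In the absence of flags, protection has a more explicit form.

**Definition 3.2.** A head $a\ast\!\!\to b$ is *strongly protected* if $b\not\sqsubseteq a$, or if one of the following configurations occurs.

- **(a)** $c\ast\!\!\to a\to b$, with $c,b$ nonadjacent.
- **(b)** $a\ast\!\!\to b\leftarrow\!\!\ast\, c$, with $a,c$ nonadjacent.
- **(c)** $a\ast\!\!\to c\to b$ or $a\to c\ast\!\!\to b$.
- **(d)** $a-c_1\ast\!\!\to b$ and $a-c_2\ast\!\!\to b$, with $c_1,c_2$ nonadjacent.
- **(e)** A path $x\ast\!\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow b\leftrightarrow a$, where $k\ge1$, the vertices $x,a$ are nonadjacent, and $q_i\to a$ for every $i$.

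In a graph without arcs, (a)–(d) are the configurations of Andersson, Madigan and Perlman (1997). Configuration (e) is a discriminating path in the sense of Spirtes and Richardson (1996), with a collider at $b$.

**Lemma 3.3.** *Let $\rho$ be a chain component of an anterial graph, with no flag at any vertex of $\rho$. Every $x\in S(\rho)$ is joined to all vertices of $\rho$ by edges of the same type.*

**Proof.** If $x\ast\!\!\to v-v'$ with $v\in\rho$, then $x$ is adjacent to $v'$. The marks on an edge are determined by $\le$, and $v\le v'\le v$, so the two edges at $x$ have the same marks. Now use the connectedness of $\rho$. ∎

**Proposition 3.1.** *Suppose that $W=V$. In an anterial graph without flags, a head is protected if and only if it is strongly protected.*

**Proof.** Configuration (a) is (P2), and (c) is equivalent to (P3) by Lemma 3.3. Each of (b), (d) and (e) implies (P4). It remains to show that (P4) implies one of (b)–(e).

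Among all choices of $x,a'$ and the walk in (P4), take a shortest walk, with inner vertices $v_1,\dots,v_k$ listed from $x$ to $a'$. It contains no line, for if $v_i-v_{i+1}$ were the first, Lemma 3.3 would let us omit $v_i$. By the same lemma we may take $v_k=b$. Moreover $v_i\notin\tau$ for $i<k$, since otherwise the walk could end with $v_i\leftarrow\!\!\ast\, a'$.

*Case 1: $k=1$.* Assume that (b) fails. Then $x$ and $a'$ both differ from $a$ and are adjacent to it. If $x\in\sigma$, we obtain (d). If $x\notin\sigma$, the head $x\ast\!\!\to a$ cannot occur, because Lemma 3.3 would make $x$ adjacent to $a'$. Thus $a\to x$, which gives (c).

*Case 2: $k\ge2$.* Since $v_{k-1}\leftrightarrow b$ and $v_{k-1}\le a$, we have $a\not\le b$. Hence $a\leftrightarrow b$, and every vertex of $\sigma$ is joined to $b$ by an arc. By the minimality of $k$, the set $\sigma$ is complete, so $x\notin\sigma$. As before, $x\ast\!\!\to a$ cannot occur. Nor can $a\to x$, because $v_1\le a$. Thus $x$ and $a$ are nonadjacent, and we may take $a'=a$.

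Let $i<k$. Then $v_i\notin\sigma$. For $i=1$ this follows from Lemma 3.3, and for $i>1$ it follows from $v_{i-1}\leftrightarrow v_i$ and $v_{i-1}\le a$. Hence $v_i<a$. Finally, $v_i$ is adjacent to $a$, or a shorter walk would start at $v_i$. So $v_i\to a$. The $v_i$ are distinct by minimality, and we obtain (e). ∎

## 4. Characterization of the essential graph $D^{*}$

We state the results first and give their proofs at the end of the section.

**Theorem 4.1 (Characterization of $D^{*}$).** *For any specification, a graph $G$ is the essential graph of some admissible graph if and only if the following four conditions hold.*

1. *$G$ is a maximal anterial graph that respects $\sqsubseteq$.*
2. *Every chain component contained in $R$ is chordal, as is every chain component contained in $W$ that receives a head.*
3. *$G$ has no flag $a\ast\!\!\to b-c$ with $b\in W$.*
4. *Every head of $G$ is protected in $G$.*

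We refer to these conditions as (i)–(iv). Maximality in (i) is a condition on collider walks; see Appendix B. Call a graph *regular* if it satisfies (i) and (iii). Every admissible graph is regular. The next two propositions describe the passage between a class and its essential graph.

**Proposition 4.1.** *Let $G$ satisfy (i)–(iii), and let $a\in V$. Some admissible graph Markov equivalent to $G$ is obtained by converting certain lines of $G$ into arrows, none of which points to $a$.*

**Proposition 4.2.** *For admissible $D$, the graph $D^{*}$ is the largest regular graph Markov equivalent to $D$. Consequently, two admissible graphs are Markov equivalent if and only if they have the same essential graph.*

**Corollary 4.1 (Latent and selection variables).** *Let $\sqsubseteq$ be trivial. A graph $G$ is the essential graph of a class of MAG's if and only if it is a maximal anterial graph, every chain component that receives a head is chordal, it has no flags, and every head occurs in one of the configurations (a)–(e). For MAG's without lines, the same holds with all chain components required to be chordal.*

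**Corollary 4.2 (Anterial graphs).** *Let $\sqsubseteq$ be trivial and $W=\varnothing$. A maximal anterial graph is the largest member of its Markov equivalence class if and only if each of its heads satisfies (P3) or (P4).*

**Corollary 4.3 (Chain graphs and ADG's).** *For any specification, suppose that only admissible chain graphs are allowed in Definition 2.2. The resulting essential graphs are exactly the graphs without arcs that satisfy (i)–(iv).*

Take $\sqsubseteq$ trivial in Corollary 4.3. For $R=W=V$ the admissible chain graphs are the ADG's. Maximality is then automatic and (e) cannot occur, so by Proposition 3.1 we recover Theorem 4.1 of Andersson, Madigan and Perlman (1997). For $W=\varnothing$ we obtain a characterization of the largest chain graphs.

**Remark 4.1.** Interventions on ADG's are also covered. For each target $I\subseteq V$, adjoin a vertex $f_I$ with arrows to the members of $I$. Make $f_I$ a block of its own, preceding the block $V$, and forbid lines everywhere. Two augmented ADG's have the same skeleton and immoralities exactly when the original ADG's do and also agree on every edge with exactly one end in some target. Condition (iii) now forbids such an edge to be a line, and (a) or (b), with $c=f_I$, protects it. These are the conditions of Hauser and Bühlmann (2012).

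The proofs rest on five facts.

**Fact 1.** *Erasing an unprotected head of a regular graph $G$ produces a regular graph $G'$ equivalent to $G$.*

**Proof.** Let the head be $a\ast\!\!\to b$. By Lemma 3.1, $G'$ is anterial and equivalent to $G$. It is maximal because the skeleton is unchanged. Since (P1) fails, $b\sqsubseteq a$, so $G'$ respects $\sqsubseteq$.

If $a\leftrightarrow b$, no line is created, and hence no flag. If $a\to b$, then $\sigma\cup\tau$ becomes a chain component, and any new flag is at one of its vertices. This component lies in one block, so we may assume that $\sigma\cup\tau\subseteq W$.

In $G$, we have $S(\tau)\setminus\sigma\subseteq S(\sigma)$ by (3.2). Conversely, let $x\in S(\sigma)$. Then $x\ast\!\!\to a$ by Lemma 3.3, and $x$ is adjacent to $b$ because (P2) fails. Since $a\not\le x$, also $b\not\le x$, so $x\in S(\tau)$. Thus a vertex that sends a head into $\sigma\cup\tau$ in $G'$ belongs to both $S(\sigma)$ and $S(\tau)$. By Lemma 3.3 it is adjacent to all of $\sigma\cup\tau$, and no flag arises. ∎

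Say that a head $a'\ast\!\!\to b'$ *precedes* $a\ast\!\!\to b$ in $G$ if $b'<b$, or if $b',b$ lie in the same chain component and $a<a'$. This is a strict partial order on the heads.

**Fact 2.** *Let $G$ be a maximal anterial graph, and let $\le'$ be a preorder that contains $\le_G$ and is contained in $\preceq$. Call a head $a\ast\!\!\to b$ of $G$ reversed if $b\le' a$.*

1. *A reversed head that is preceded by no reversed head satisfies neither (P3) nor (P4).*
2. *Replacing all reversed heads by tails gives a maximal anterial graph equivalent to $G$.*

**Proof.** Let $a\ast\!\!\to b$ be as in the first assertion. Lemma 3.2 excludes (P4). If $a\ast\!\!\to c\to b'$ with $b'\in\tau$, then $c<b\le' a$, so $a\ast\!\!\to c$ is a preceding reversed head. If $a\to c\ast\!\!\to b'$, then $b'\le' a<c$, so $c\ast\!\!\to b'$ is a preceding reversed head. Thus (P3) fails.

Now erase such a head. Only reversed heads are altered, so the preorder of the new graph is still contained in $\le'$. By Lemma 3.1 the new graph is maximal, anterial and equivalent to $G$. Repeat until no reversed head remains. ∎

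**Fact 3.** *Among the regular graphs equivalent to a given regular graph, one is larger than all the others.*

**Proof.** As there are finitely many, it suffices to find a common upper bound for two of them, $G$ and $H$. Let $\le'$ be the preorder generated by $\le_G$ and $\le_H$. It is contained in $\sqsubseteq$ and, by Lemma 3.2, in $\preceq$. Let $K$ be obtained from $G$ as in Fact 2. An edge $uv$ of $K$ has a tail at $u$ exactly when $u\le' v$. Hence $K$ is larger than $G$ and $H$, is equivalent to them, and satisfies (i).

Suppose that $c\ast\!\!\to a-b$ is a flag of $K$ with $a\in W$. There is a path $b=v_0,\dots,v_k=a$ such that each edge $v_{i-1}v_i$ has a tail at $v_{i-1}$ in $G$ or in $H$. All the $v_i$ lie in the chain component of $a$ in $K$. Thus $v_i\in W$ and $v_i\not\le' c$.

Choose $i$ such that $v_i$ is adjacent to $c$ and $v_{i-1}$ is not. We may assume that the tail at $v_{i-1}$ occurs in $G$. In $G$ we have $c\ast\!\!\to v_i$, and there is no flag at $v_i$. So $v_{i-1}\to v_i\leftarrow\!\!\ast\, c$ is an immorality. Lemma 3.2 gives $v_i\not\preceq v_{i-1}$, contrary to $v_i\le' v_{i-1}$. Hence $K$ is regular. ∎

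Denote this largest graph by $L$.

**Fact 4.** *Let $G$ be regular. A head of $G$ that is absent from $L$, and is preceded by no other such head, is unprotected in $G$. Moreover, $G=L$ if and only if $G$ satisfies (iv).*

**Proof.** A head $a\ast\!\!\to b$ is absent from $L$ exactly when $b\le_L a$. For a head as in the statement, Fact 2 applied to $\le_L$ excludes (P3) and (P4). Since $L$ respects $\sqsubseteq$, (P1) fails. If (P2) held, the head $c\ast\!\!\to a$ would precede $a\to b$ and so would belong to $L$. Then $c\ast\!\!\to a-b$ would be a flag of $L$ at a vertex of $W$, which is impossible.

It follows that $G\ne L$ implies the failure of (iv). Conversely, $L$ has no unprotected head, since Fact 1 would produce a larger regular graph. ∎

**Fact 5.** *If $L$ is equivalent to an admissible graph $D$, then $L$ satisfies (ii).*

**Proof.** Suppose that a chain component $\rho\subseteq W$ of $L$ contains a chordless cycle $v_0,v_1,\dots,v_k=v_0$ with $k\ge4$. By Lemma 3.2, $D$ has no immorality on this cycle.

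Assume that $D$ has a head on the cycle, say $v_0\ast\!\!\to v_1$. The next edge has a tail at $v_1$, and it is not a line because $D$ is admissible. So $v_1\to v_2$. Continuing around the cycle gives $v_1\le_D v_0$, a contradiction.

The cycle therefore consists of lines in $D$. Hence $\rho\not\subseteq R$, and the vertices of the cycle receive no heads in $D$. They receive none in $L$ either. By Lemma 3.3, $\rho$ receives no head in $L$. ∎

**Proof of Proposition 4.1.** We use induction on the number of lines. If $G$ is not already admissible, then some chain component $\rho$ covered by (ii) has at least two vertices. It is chordal, so it has a simplicial vertex $v\ne a$. Form $G^\circ$ by converting every line $u-v$ into $u\to v$.

The graph $G^\circ$ is anterial. Its preorder is contained in $\le_G$, so only the new heads need checking. A path witnessing $v\le_{G^\circ}u$ with $u\in\rho\setminus\{v\}$ would stay within $\rho$, but every edge from $v$ to $\rho$ now has a head at $v$. The component $\rho$ is replaced by the chordal components $\rho\setminus\{v\}$ and $\{v\}$. No flag is created, since $v$ meets no line.

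Fix a new arrow $u\to v$. We check that it satisfies neither (P3) nor (P4) in $G^\circ$.

- If $u\ast\!\!\to c\to v$, then $u\ast\!\!\to c$ is a head of $G$, although $c\le_G v\le_G u$.
- If $u\to c\ast\!\!\to v$, then $c\notin\rho$. So $c\ast\!\!\to v$ is a head of $G$, although $v\le_G u\le_G c$.
- The vertex $v$ has no line or arc to $\operatorname{ant}_{G^\circ}(u)$. A walk as in (P4) would thus be $x\ast\!\!\to v\leftarrow u'$ with $u'\in\rho$. But $x$ and $u'$ are adjacent, by simpliciality if $x\in\rho$ and by Lemma 3.3 otherwise.

Erasing $u\to v$ restores $G$. By Lemma 3.1, $G^\circ$ is equivalent to $G$ and hence maximal. It satisfies (i)–(iii) and has fewer lines, so the induction hypothesis applies. ∎

**Proof of Proposition 4.2.** Every member of $[D]$ is regular, so every head of $L$ belongs to $D^{*}$. By Fact 5, Proposition 4.1 applies to $L$. For each vertex $a$ it supplies a member of $[D]$ that retains all the tails of $L$ at $a$. Hence $D^{*}=L$. The last assertion follows because $D^{*}$ depends only on $[D]$ and is equivalent to $D$. ∎

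**Proof of Theorem 4.1.** ("Only if.") By Proposition 4.2, $D^{*}=L$. This graph satisfies (i) and (iii) by definition, (ii) by Fact 5, and (iv) by Fact 4.

("If.") Let $G$ satisfy (i)–(iv). Proposition 4.1 gives an admissible $D$ equivalent to $G$. By Fact 4, $G$ is the largest regular graph equivalent to $D$. Thus $G=D^{*}$ by Proposition 4.2. ∎

**Proof of the corollaries.** Corollary 4.1 follows from Theorem 4.1 and Proposition 3.1. For Corollary 4.2, note that (ii) and (iii) are vacuous, that (P1) and (P2) never hold, and that $D^{*}\in[D]$ by Proposition 4.2.

For Corollary 4.3, suppose that $D$ has no arcs. Then $D^{*}$ has none, and neither do the graphs obtained from $D^{*}$ in Proposition 4.1. So $D^{*}$ is already the union of the chain graphs in $[D]$. Conversely, if $G$ has no arcs, the graph $D$ in the proof of Theorem 4.1 has none. ∎

**Remark 4.2.** When $W=\varnothing$, a head $a\ast\!\!\to b$ is essential exactly when $b\not\sqsubseteq a$ or $b\not\preceq a$. Indeed, such heads occur throughout $[D]$, and Fact 2, applied to the intersection of $\sqsubseteq$ and $\preceq$, removes all the others. Thus, if lines are unrestricted, a prior ordering adds to the essential graph only the heads that it prescribes directly.

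## 5. Construction of the essential graph $D^{*}$

Fact 4 shows that, in a suitable order, each head needs to be examined only once.

**The Construction Algorithm.** Start with $G:=D$ and all heads unmarked. While $G$ has an unmarked head, choose one that is preceded in $G$ by no unmarked head. If it is protected in $G$, mark it. Otherwise erase it.

**Theorem 5.1.** *For admissible $D$, the algorithm ends with $G=D^{*}$. If $D$ has $n$ vertices and $m\ge1$ edges, and $\sqsubseteq$ is given as a table, it requires $O(m(n+m))$ operations.*

**Proof.** By Fact 1, the current graph is always regular and equivalent to $D$. By Proposition 4.2 it therefore retains every head of $D^{*}$.

We claim that all marked heads are essential. Suppose that this is true so far, and that the chosen head is protected but not essential. By Fact 4, it is preceded by another nonessential head. That head is unmarked, contrary to our choice. This proves the claim. At termination all heads are marked, so $G=D^{*}$.

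Each round marks or removes a head, so there are at most $2m$ rounds. To choose a head, order the chain components consistently with $<$. Take the first component that receives an unmarked head and, among those heads, one sent from the latest component. Conditions (P1)–(P3) are checked by scanning the edges. For (P4), find $\Delta_0$ and $S(\Delta_0)$ as in Lemma 3.1, and test (3.1) by counting the neighbors in $S(\Delta_0)$ of each vertex of $N$. Each round thus takes $O(n+m)$ operations. ∎

## 6. Examples and limits of the characterization

Configuration (e) is needed already on four vertices. Consider

$$x\to q\leftrightarrow b\leftrightarrow a,\qquad q\to a.$$

This graph is maximal and anterial, and it has no lines. The two heads at $q$ occur in (b), the arrow $q\to a$ occurs in (a), and the heads $b\ast\!\!\to a$ and $q\ast\!\!\to b$ occur in (c). The head $a\ast\!\!\to b$ occurs only in (e). By Corollary 4.1 the graph is essential.

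For ADG's, protection can be decided from subgraphs on at most four vertices. With latent variables no such bound exists, whatever configurations are used.

**Proposition 6.1.** *In either setting of Corollary 4.1, there is no finite list of graphs, each with a distinguished head, with the following property: a graph satisfying (i)–(iii) is essential if and only if each of its heads is the distinguished head of an induced copy of a listed graph.*

**Proof.** Suppose that such a list exists, and choose $k\ge3$ so that its members have at most $k$ vertices. Let $E$ consist of

$$x\to q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow b\leftrightarrow a$$

and the arrows $q_i\to a$. Let $H$ consist of the two paths

$$q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow b\leftrightarrow a,\qquad x'\to q'_1\leftrightarrow\cdots\leftrightarrow q'_k,$$

the arrows $p_i\to q_i$ and $p'_i\to q'_i$, and arrows from each of $p_i,p'_i,q_i,q'_i$ to $a$, for $1\le i\le k$.

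Both graphs are anterial and have no lines. They are also maximal. The vertex $a$ sends a head only to $b$, which is anterior to no other vertex, so $a$ can be separated from $x$ in $E$ and from $x'$ in $H$. For any other nonadjacent pair $u,v$, the vertices of $\operatorname{ant}(\{u,v\})\setminus\{u,v\}$ receive no heads, so no collider walk joins $u$ and $v$ within $\operatorname{ant}(\{u,v\})$. Thus $E$ and $H$ satisfy (i)–(iii).

In $E$, the head $a\ast\!\!\to b$ occurs in (e), the head $q_k\ast\!\!\to b$ occurs in (c), and every other head occurs in (b). So $E$ is essential. In $H$, the head $a\ast\!\!\to b$ occurs in none of (a)–(d). It does not occur in (e) either, since $x'$ is the only vertex nonadjacent to $a$, and no path of arcs joins $q'_1$ to $b$. So $H$ is not essential.

Nevertheless, every head of $H$ is covered by the list. First consider one of the four heads on $q_k\leftrightarrow b\leftrightarrow a$. In $E$ it is the distinguished head of a listed induced subgraph. That subgraph contains $b$, so it omits some $q_j$. Map $x$ to $x'$, map $q_i$ to $q'_i$ for $i<j$, and fix the remaining vertices. This embeds the subgraph as an induced subgraph of $H$ and fixes the given head.

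Every other head of $H$ lies in an induced subgraph of the form $u\to v\leftarrow u'$ or $u\to v\leftrightarrow v'\leftarrow u'$. These two graphs are essential, so their heads are covered by the list. The assumed property now makes $H$ essential, a contradiction. ∎

**Remark 6.1.** The requirement that $W$ and $R$ be unions of blocks cannot be dropped. Let $\sqsubseteq$ be trivial and $W=R=\{w\}$. Extend $x\to a\leftarrow y$, $a\to w$ in two ways: by $a-b\to w$, or by $a\to b\leftarrow w$. Both graphs are admissible. They are equivalent, since Lemma 3.1 converts the triangle in each into three lines. In any equivalent admissible graph, the edge between $a$ and $w$ is not a line, and a head at $a$ would create a new immorality. So it is always $a\to w$. The union of the class therefore contains $a\to w-b-a$ and is not anterial.

## 7. Model selection for ancestral and anterial graphs

By Theorem 4.1 and Proposition 4.2, the graphs satisfying (i)–(iv) correspond one-to-one to the admissible Markov equivalence classes. Each condition can be checked in polynomial time. A search or averaging procedure can therefore assign one weight to each class and test a proposed graph by inspecting its edges. When a member of the class is needed for fitting, Proposition 4.1 provides one.

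Two questions lie outside our results. First, a tail of $D^{*}$ means that some member of $[D]$ has that tail; we have not characterized the tails shared by all members. For MAG's without prior knowledge, they are given by the rules of Zhang (2008). Second, our prior knowledge is a preorder. It does not include the arbitrary edge constraints that Fang et al. (2022) allow for ADG's.

## APPENDIX A

**Graphs.** A graph $G$ has a finite vertex set $V$, no loops, and at most one edge between two vertices. Each end of an edge is marked by a *head* or a *tail*. An edge is thus a *line* $a-b$, an *arrow* $a\to b$ or an *arc* $a\leftrightarrow b$. We write $a\ast\!\!\to b$ for an edge with a head at $b$, and also for that head, which $a$ *sends* and $b$ *receives*. An arc carries two heads. For $X\subseteq V$, put

$$S(X):=\{u\in V\mid u\ast\!\!\to v\text{ for some }v\in X\}.$$

This set may meet $X$. The subgraph induced by $A$ is $G_A$. Vertices called *nonadjacent* are understood to be distinct. An *immorality* is an induced subgraph $a\ast\!\!\to b\leftarrow\!\!\ast\, c$, and a *flag at $b$* is an induced subgraph $a\ast\!\!\to b-c$.

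The *skeleton* is obtained by replacing all heads by tails. Of two graphs with the same skeleton, $G$ is *larger* than $H$ if every head of $G$ is a head of $H$. The *union* of graphs with a common skeleton has exactly the heads common to all of them.

Write $a\le_G b$, or $a\le b$, if $a=b$ or there is a path $a=v_0,\dots,v_k=b$ with $v_{i-1}-v_i$ or $v_{i-1}\to v_i$ for every $i$. Write $a<b$ if $a\le b$ and $b\not\le a$. Let $\operatorname{ant}(X)$ be the set of $a$ with $a\le b$ for some $b\in X$. The set $X$ is *anterior* if $\operatorname{ant}(X)=X$.

A graph is *anterial* if $a\ast\!\!\to b$ implies $b\not\le a$. In that case an edge $ab$ has a tail at $a$ if and only if $a\le b$. The equivalence classes of $\le$ are the *chain components*. They are the connected components formed by the lines, and all edges within them are lines. *Chain graphs* are the anterial graphs without arcs, and *ADG's* are those with arrows only. *Ancestral graphs* are the anterial graphs in which no vertex both meets a line and receives a head.

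A *district* is a connected component of the graph formed by the lines and arcs. A *collider walk* between $x$ and $y$ consists of $x\ast\!\!\to v_1$, a walk $v_1,\dots,v_k$ along lines and arcs ($k\ge1$), and $v_k\leftarrow\!\!\ast\, y$. Its *inner vertices* $v_i$ may repeat and may include $x$ or $y$.

The *moral graph* $(G_A)^m$ is the undirected graph on $A$ in which distinct vertices are adjacent if they are joined in $G_A$ by an edge or a collider walk. Equivalently, it is obtained from the skeleton of $G_A$ by making $S(\Delta)\cap A$ complete for each district $\Delta$ of $G_A$. Enlarging $A$ removes no edge of the moral graph.

An undirected graph is *chordal* if it has no chordless cycle of length at least four. A vertex is *simplicial* if its neighbors are pairwise adjacent. Deleting such a vertex preserves connectedness. A chordal graph with at least two vertices has at least two simplicial vertices [Dirac (1961)].

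## APPENDIX B

**Graphical Markov models and Markov equivalence.** For disjoint sets $X,Y,Z$ in an anterial graph $G$, write $X\perp Y\mid Z$ if $Z$ meets every path from $X$ to $Y$ in

$$(G_A)^m,\qquad A=\operatorname{ant}(X\cup Y\cup Z).$$

The Markov model of $G$ consists of the distributions that satisfy the corresponding conditional independences. Two graphs are *Markov equivalent*, or simply *equivalent*, if they have the same separation statements.

An anterial graph is *maximal* if every two nonadjacent vertices are separated by some set. Equivalently, no two nonadjacent vertices $x,y$ are joined by a collider walk within $\operatorname{ant}(\{x,y\})$. Indeed, such a walk prevents every separation of $x$ and $y$, and in its absence $\operatorname{ant}(\{x,y\})\setminus\{x,y\}$ separates them. Every chain graph is maximal. Equivalent maximal graphs have the same skeleton. An anterial graph that is equivalent to a maximal one and has the same skeleton is itself maximal.

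It remains to check that our definition agrees with the usual one [Sadeghi (2016), Lauritzen and Sadeghi (2018)], which specializes to the standard criteria for ADG's, ancestral graphs and Lauritzen–Wermuth–Frydenberg chain graphs. A *section* of a walk is a maximal subwalk of lines, possibly a single vertex. It is a *collider* section if it is bounded on both sides by edges with heads at it. A walk is *connecting given $Z$* if its collider sections meet $Z$ and its other sections avoid $Z$. The following is the familiar moralization argument.

**Lemma B.1.** *$X\perp Y\mid Z$ if and only if no walk from $X$ to $Y$ is connecting given $Z$.*

**Proof.** A connecting walk lies in $A$, since from any section one can follow arrows along the walk to a collider section or an end. List in order the vertices of its noncollider sections. Consecutive entries are equal, adjacent, or joined by a collider walk in $G_A$. This gives a walk from $X$ to $Y$ in $(G_A)^m$ that avoids $Z$.

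Conversely, take a path from $X$ to $Y$ in $(G_A)^m$ that avoids $Z$, and replace each of its edges by an edge or collider walk of $G_A$. The noncollider sections of the resulting walk avoid $Z$. Suppose that some collider section also avoids $Z$, and choose a vertex $v$ on it. Let $\pi$ be a shortest path witnessing $v\le w$ for some $w\in X\cup Y\cup Z$.

If $w\in X$, replace the part of the walk before $v$ by the reverse of $\pi$. If $w\in Y$, replace the part after $v$ by $\pi$. In either case all new sections are noncolliders that avoid $Z$. If $w\in Z$, insert at $v$ the path $\pi$ followed by its reverse. The section containing $w$ is then a collider, and any other new sections are noncolliders that avoid $Z$. Each operation reduces the number of collider sections that avoid $Z$, so repetition yields a connecting walk. ∎
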